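\documentclass[11pt]{article}
\usepackage{times}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assum}{Assumption}

\newcommand{\slope}{\textsc{Slope}\xspace}
\newcommand{\clope}{\textnormal{\textsc{Clope}}\xspace}
\newcommand{\bias}{\textnormal{\textsc{b}}}
\newcommand{\conf}{\textnormal{\textsc{cnf}}}
\newcommand{\dev}{\textnormal{\textsc{dev}}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\up}{\mathrm{up}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ts}{\theta^\star}
\newcommand{\that}{\hat{\theta}}
\newcommand{\pit}{\pi_{\mathrm{T}}}
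\newcommand{\pil}{\pi_{\mathrm{L}}}

\title{Optimal Oracle Inequalities for Off-Policy Evaluation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately one can combine off-policy estimators whose
confidence widths are known and whose biases are ordered but unknown. A
sequential clipping procedure has error at most the minimum, over the
estimators, of the bias bound plus twice the confidence width. Both
constants are optimal, and no rule that selects one of the estimators can
match them. When confidence widths are available at every level, we prove
that clipping reproduces the oracle inequality of any competing procedure,
for arbitrary tail bounds, losing only a constant factor in the failure
probability. We also find the exact constants for selection rules and for
partially ordered families. For contextual bandits with continuous actions
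and an unknown Lipschitz constant, the method attains the exact asymptotic
adaptive error.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Before a new decision policy is deployed, its value is often estimated from
logs collected under an older one. Most estimators for this
\emph{off-policy evaluation} problem have a parameter, such as a bandwidth
or a truncation horizon, that trades bias against variance. The variance can
be assessed from the logs, but the bias usually cannot. One would like to do
nearly as well as an oracle who knows the bias.

\citet{su2020} showed that this is possible. Suppose that the estimators are
listed so that an unknown bias bound $\bias(i)$ increases, and that a known
confidence width $\conf(i)$ decreases with $\conf(i+1)\ge\kappa\,\conf(i)$.
Their main theorem says that the \slope procedure has error at most
$6(1+\kappa^{-1})\min_i\{\bias(i)+\conf(i)\}$ with high probability.
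\citet{tucker2021} removed $\kappa$ and lowered the constant to
$3+\sqrt6\approx5.45$.\footnote{This value is quoted from memory. The
comparison does not depend on it: their procedure is a selection rule, so
its constant is at least $3$ by Theorem~\ref{thm:select}.} Such factors are
costly. At the rate $n^{-1/3}$ of continuous-action bandits, offsetting a
factor of $5.45$ takes about $160$ times as much data.

In this paper we find the best possible guarantees of this type. Our
procedure, \clope, clips a running estimate to each confidence interval in
turn. With no condition on the order or decay of the widths, its error is at
most
\[
\min_i\{\bias(i)+2\,\conf(i)\},
\]
and neither constant can be reduced (Theorem~\ref{thm:main}).

Our second result goes beyond constants. Suppose that each estimator comes
with a confidence width at every level. We show that a family of clipping
rules, indexed by an allocation of the failure probability and one offset,
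matches the oracle inequality of \emph{every} procedure, for \emph{every}
collection of tail bounds (Theorem~\ref{thm:complete}). Nothing is lost in
the error bound, and a factor of six is lost in the failure probability.

We then determine exactly which constants are available to selection rules
(Theorem~\ref{thm:select}), and what is possible when the biases are only
partially ordered (Theorem~\ref{thm:poset}). Finally we revisit the two
applications of \citet{su2020}. For continuous-action bandits we obtain the
exact asymptotic error, with a lower bound against all estimators
(Theorem~\ref{thm:ccb}). In particular, the $\log\log n$ factor in their
rate is unavoidable for Lipschitz mean rewards.

At a technical level, the upper bounds come from one deterministic
inequality: a clipping step can push the estimate away from the truth only
as far as the \emph{near} end of an interval. The converse in
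Theorem~\ref{thm:complete} uses a packing--covering duality for intervals of
indices. The packing is a hard distribution, and the covering is a tuning of
\clope.

\paragraph{Related work.}
\slope and its refinement are forms of Lepski's method
\citep{lepskii1991,lepski1997}, and intersecting confidence intervals goes
back to \citet{goldenshluger1997}. The closest sharp result that we know is
due to \citet{jain2022}. In our notation, they treat the case in which every
$\bias(i)$ is $0$ or $\infty$, in any metric space. They prove that the
factor $2$ is attainable and optimal, give a selection rule with factor $3$,
and give a counterexample with two tuning parameters. Our example showing
that $2$ is necessary is essentially theirs, and the lower bound in
Theorem~\ref{thm:poset} extends their counterexample. Their upper bounds
need the relevant intervals to contain the truth, so they do not cover a
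bias--variance tradeoff. Comparing unordered estimators through a third one
is an idea of \citet{goldenshluger2011}.

For two estimators, clipping is the classical limited-translation or
soft-thresholding rule \citep{efron1971,bickel1984}; see
\citet{armstrong2023} and \citet{lin2026} for recent analyses.
\citet{chakraborty2026} study adaptation to unknown biases in transfer
learning, at the level of rates. Other approaches to tuning in off-policy
evaluation use information outside our model, such as a validation estimator
\citep{cief2025} or Bellman equations \citep{vanderlaan2026}.

Exact constants for pointwise adaptation in Gaussian white noise under power
losses were found by \citet{lepski1997}. The triangular kernel and the
triangular perturbation in Section~\ref{sec:ccb} are the standard choices
from that theory and from optimal recovery \citep{donoho1994}. Adaptation in
probability was studied by \citet{cai2005}, and iterated logarithms are a
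familiar price of adaptation in testing \citep{spokoiny1996}. What we add is
the exact joint dependence on the sample size and the confidence level, as a
consequence of a generic inequality.

\section{Setup}
\label{sec:setup}

We use the model of \citet{su2020}. From $n$ independent draws from a
distribution $\mathcal D$, we compute estimates $\that_1,\ldots,\that_M$ of
a real parameter $\ts=\theta(\mathcal D)$. Write $\bar\theta_i:=\EE\that_i$
and $\dev(i):=|\that_i-\bar\theta_i|$. The estimates may be arbitrarily
dependent. Any number $\ts$ and any integrable joint law of the estimates
can arise (take $n=1$), and we call such a pair an \emph{instance}.

A \emph{procedure} is a possibly randomized map from the estimates and their
confidence widths to a number $\that$. It has no access to the bias bounds.
A \emph{selection rule} is a procedure whose output is always one of the
$\that_i$. We study oracle inequalities
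\begin{equation}
\label{eq:form}
|\that-\ts|\le\min_i\{c_1\,\bias(i)+c_2\,\conf(i)\},\qquad c_1,c_2\ge0 .
\end{equation}

\section{General Development}
\label{sec:general}

\paragraph{Validity and Monotonicity.}
Fix $\delta\in(0,1)$. The function $\bias$ is deterministic, while
$\conf\ge0$ may depend on the data.

\begin{assum}[Validity]
\label{as:valid}
For all $i$, $|\bar\theta_i-\ts|\le\bias(i)$. The event that
$\dev(i)\le\conf(i)$ for all $i$ has probability at least $1-\delta$.
\end{assum}

\begin{assum}[Monotonicity]
\label{as:mono}
$\bias(1)\le\cdots\le\bias(M)$.
\end{assum}

These are the assumptions of \citet{su2020} without their two conditions on
the shape of $\conf$. The choice $\bias(i)=\max_{j\le i}|\bar\theta_j-\ts|$
is always valid and monotone. A procedure \emph{attains} $(c_1,c_2)$ if
\eqref{eq:form} holds with probability at least $1-\delta$ whenever both
assumptions hold.

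\paragraph{The \clope procedure.}
The name abbreviates ``Clipping for Off-Policy Evaluation.'' Given radii
$\tau_i\in[0,\infty]$, let $I(i):=[\that_i-\tau_i,\that_i+\tau_i]$. Set
$t_{M+1}:=\that_M$, and for $i=M,\ldots,1$ let $t_i$ be the point of $I(i)$
nearest to $t_{i+1}$:
\[
t_i:=\min\bigl\{\that_i+\tau_i,\ \max\{t_{i+1},\,\that_i-\tau_i\}\bigr\}.
\]
The output is $\that:=t_1$. The running time is $O(M)$.

To compare with \slope, let $k$ be the largest index for which
$J=\bigcap_{j\le k}I(j)$ is nonempty, and suppose $k<M$. \slope uses radii
$2\conf(i)$ and reports $\that_k$. \clope reports the endpoint of $J$ that
faces $I(k+1)$. It therefore uses the \emph{direction} of the first
disagreement. If the bias is small, all these intervals pass close to $\ts$,
and the disagreement can only occur near $\ts$.

\paragraph{Theoretical analysis.}
We begin with the optimal form of the main theorem of \citet{su2020}. All
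proofs are in Appendix~\ref{app:proofs}.

\begin{theorem}
\label{thm:main}
Under Assumptions~\ref{as:valid} and~\ref{as:mono}, \clope with
$\tau_i=\conf(i)$ satisfies, with probability at least $1-\delta$,
\[
|\that-\ts|\le\min_i\{\bias(i)+2\,\conf(i)\}.
\]
Conversely, if $M\ge2$, $\delta<1/3$, and some procedure attains
$(c_1,c_2)$, then $c_1\ge1$ and $c_2\ge2$.
\end{theorem}

Assumption~\ref{as:valid} is normally verified by a concentration inequality
for each estimator and a union bound. This discards information, and one may
ask whether a different argument or procedure could do better. To answer
this we start from the concentration inequalities themselves.

\begin{assum}[Marginal validity]
\label{as:marg}
For each $i$ we know a deterministic, nonincreasing, right-continuous
function $\conf(i;\cdot):[0,1]\to[0,\infty]$, finite on $(0,1]$, such that
$\PP(\dev(i)>\conf(i;\alpha))\le\alpha$ for all $\alpha$.
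\end{assum}

A \emph{budget} consists of an offset $s\ge0$ and numbers $\alpha_i\ge0$
with $\sum_i\alpha_i\le\delta$. It defines
\begin{equation}
\label{eq:budget}
R_{\alpha,s}(i):=\max\bigl\{s,\ \conf(i;\alpha_i)+\conf(i;\delta)-s\bigr\}.
\end{equation}

\begin{theorem}[Optimality for arbitrary tails]
\label{thm:complete}
Fix $\delta\in(0,1/2)$ and any functions $\conf(i;\cdot)$ as in
Assumption~\ref{as:marg}.
\begin{enumerate}
\item[(a)] For every budget, the radii
$\tau_i=R_{\alpha,s}(i)-\conf(i;\delta)$ are nonnegative. Under
Assumption~\ref{as:marg}, for every valid and monotone $\bias$, \clope with
these radii satisfies, with probability at least $1-2\delta$,
\[
|\that-\ts|\le\min_i\{\bias(i)+R_{\alpha,s}(i)\}.
\]
\item[(b)] Let $R(1),\ldots,R(M)\in[0,\infty)$. Suppose that some procedure
has, for each $i$, error at most $R(i)$ with probability at least
$1-\delta/3$ on every instance that satisfies Assumption~\ref{as:marg} and
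has $\bar\theta_1=\cdots=\bar\theta_i=\ts$. Then there is a single budget
such that, for every monotone $\bias$,
\[
\min_i\{\bias(i)+R_{\alpha,s}(i)\}\le\min_i\{\bias(i)+R(i)\}.
\]
\end{enumerate}
\end{theorem}

Any guarantee $\min_i\{c_1\bias(i)+R(i)\}$ at confidence $1-\delta/3$
implies the hypothesis of (b), however large $c_1$ is. So every such
guarantee is also achieved by \clope, with $c_1=1$, at confidence
$1-2\delta$. In this sense a weighted union bound is the true cost of
adaptation when the dependence between the estimators is unknown.

The simplest budget, $s=0$ and $\alpha_i=\delta/M$, gives the bound
\[
\min_i\{\bias(i)+\conf(i;\delta/M)+\conf(i;\delta)\}.
\]
Only one of the two widths pays for the union bound. For sub-Gaussian widths
with $\log M\gg\log(1/\delta)$, the last term is of lower order. The factor
relative to $\min_i\{\bias(i)+\conf(i;\delta/M)\}$ is then $1+o(1)$.

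The inequality behind these results holds for every realization of the data,
so it can be integrated. This gives a mean squared error bound with constant
one on the bias. Unlike the MSE corollary of \citet{su2020}, it needs no
bound on the range of the estimates.

\begin{corollary}[MSE bound]
\label{cor:mse}
For finite deterministic radii and any valid and monotone $\bias$,
\[
\sqrt{\EE(\that-\ts)^2}\le\min_i\Bigl\{\bias(i)+\tau_i+
\Bigl(\Var(\that_i)+\sum_{j<i}\EE(\dev(j)-\tau_j)_+^2\Bigr)^{1/2}\Bigr\}.
\]
If $\PP(\dev(i)>u)\le2e^{-u^2/(2\sigma_i^2)}$ for all $i$ and $u\ge0$, and
$\sigma:=\min_i\sigma_i>0$, then the radii
$\tau_i=\sigma_i\sqrt{2\log(4M\sigma_i^2/\sigma^2)}$ give the bound
$\min_i\{\bias(i)+\tau_i+\sqrt5\,\sigma_i\}$.
\end{corollary}

\paragraph{Selection rules.}
Sometimes one must report one of the original estimates. The next result
gives the exact cost of this restriction.

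\begin{theorem}
\label{thm:select}
Let $M\ge2$ and $\delta<1/3$. Some selection rule attains $(c_1,c_2)$ if and
only if
\[
c_2\ge1+\sqrt2\qquad\text{and}\qquad(c_1-1)(c_2-2)\ge2 .
\]
\end{theorem}

The rule is explicit and runs in time $O(M)$. The best common value
$c_1=c_2$ is $3$ for selection, against $2$ for \clope. No selection rule
has $c_1=1$, whatever the value of $c_2$.

\paragraph{Partial orders.}
With several tuning parameters, the biases may be ordered only partially.
Let $\preceq$ be a partial order on $[M]$, and replace
Assumption~\ref{as:mono} by the requirement that $\bias(j)\le\bias(i)$
whenever $j\preceq i$. Define
\[
D(i,k):=\min\{\conf(j):j\preceq i,\ j\preceq k\},\qquad\min\emptyset:=\infty .
\]

\begin{theorem}
\label{thm:poset}
Fix $\delta<1/3$, deterministic widths $\conf(i)>0$, and numbers
$R(i)\in[0,\infty)$. Some procedure guarantees
$|\that-\ts|\le\min_i\{\bias(i)+R(i)\}$ with probability at least
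$1-\delta$, whenever Assumption~\ref{as:valid} holds and $\bias$ is
$\preceq$-monotone, if and only if
\begin{equation}
\label{eq:pair}
R(i)+R(k)\ge2D(i,k)\qquad\text{for all }i,k\in[M].
\end{equation}
The smallest possible value of $c_1=c_2$ in \eqref{eq:form} for these widths
is
\[
\max\Bigl\{1,\ \max_{i,k}\frac{2D(i,k)}{\conf(i)+\conf(k)}\Bigr\}.
\]
\end{theorem}

Under the full assumptions of \citet{su2020}, this value is
$2\conf(1)/(\conf(1)+\conf(M))$. Hence, for given $\kappa$ and $M$, the
optimal replacement for their factor $6(1+\kappa^{-1})$ is exactly
$2/(1+\kappa^{M-1})$.

\section{Application 1: continuous contextual bandits}
\label{sec:ccb}

A context $x$ and a reward function $r:[0,1]\to[0,1]$ are drawn from a
distribution $P$. The logging policy draws an action $a$ uniformly from
$[0,1]$, and we observe $n$ independent copies of $(x,a,r(a))$. The target
policy $\pit$ is deterministic with values in $[\gamma_0,1-\gamma_0]$, for a
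fixed $\gamma_0\in(0,1/2]$. The parameter is $\ts=\EE\,r(\pit(x))$. Let
$\mathcal P(L)$ be the class of $P$ for which $a\mapsto\EE[r(a)\mid x]$ is
$L$-Lipschitz for every $x$.

We use kernel estimators in the style of \citet{kallus2018}, with centered
rewards and $K(u)=(1-|u|)_+$:
\[
\hat V_h:=\frac12+\frac1{nh}\sum_{l=1}^n
K\Bigl(\frac{a_l-\pit(x_l)}h\Bigr)\Bigl(r_l(a_l)-\frac12\Bigr).
\]

\subsection{Theory}

Without knowing $L$, \slope achieves error
$O((L\log(\log(n)/\delta)/n)^{1/3})$ \citep{su2020}. We show that the exact
answer is
\[
\psi(L):=\Bigl(\frac{3L\Lambda^2}{4n}\Bigr)^{1/3},\qquad
\Lambda:=\sqrt{\log\frac{\log n}{\delta}}+\sqrt{\log\frac1\delta}.
\]

\begin{theorem}
\label{thm:ccb}
Fix $\zeta\in(0,1/2)$ and $\epsilon\in(0,1)$, and let
$\mathcal L_n:=[n^{-1/2+\zeta},n^{1-\zeta}]$. The following hold for all
$n\ge n_0(\zeta,\epsilon,\gamma_0)$ and all $\delta\in[1/n,1/2]$.
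\begin{enumerate}
\item[(a)] With bandwidths and radii depending only on
$(n,\delta,\gamma_0)$, \clope satisfies
\[
\PP\bigl(|\that-\ts|>(1+\epsilon)\psi(L)\bigr)\le\delta
\quad\text{for all }L\in\mathcal L_n\text{ and }P\in\mathcal P(L).
\]
\item[(b)] Every estimator $\hat V$ computed from the logged data satisfies
\[
\PP\bigl(|\hat V-\ts|>(1-\epsilon)\psi(L)\bigr)>\delta
\quad\text{for some }L\in\mathcal L_n\text{ and }P\in\mathcal P(L).
\]
\end{enumerate}
\end{theorem}

For fixed $\delta$ we have $\psi(L)\sim(3L\log\log n/(4n))^{1/3}$, so the
iterated logarithm cannot be removed. For $\delta=1/n$, the two terms of
$\Lambda$ are asymptotically equal, which reflects the factor $2$ of
Theorem~\ref{thm:main}. Thus both widths in \eqref{eq:budget} are needed,
each with constant one, even for estimators that see the raw logs.

\section{Application 2: reinforcement learning}
\label{sec:rl}

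Consider episodes $(x_h,a_h,r_h)_{h\le H}$ with rewards in $[0,1]$, discount
$\gamma$, logging policy $\pil$ and target policy $\pit$. Let
$\rho_h:=\prod_{l\le h}\pit(a_l\mid x_l)/\pil(a_l\mid x_l)$, and suppose
that each factor is at most $p_{\max}$. Let $\hat V_{\mathrm{DM}}$ be a
fixed bounded value model that vanishes at step $H+1$. For
$\eta\in\{0,\ldots,H\}$, the partial importance weighting estimator of
\citet{thomas2016} is the average over $n$ episodes of
\[
Y_\eta:=\sum_{h=1}^\eta\gamma^{h-1}\rho_hr_h
+\gamma^\eta\rho_\eta\hat V_{\mathrm{DM}}(x_{\eta+1},\eta+1).
\]
We list these estimators from $\eta=H$ down to $\eta=0$. The parameter $\ts$
is the value of $\pit$.

\subsection{Theory}

Let $v_\eta\ge\Var(Y_\eta)$ and $b_\eta\ge|Y_\eta-\EE Y_\eta|$ be any known
positive deterministic bounds, and put
\[
c_\eta(\alpha):=\sqrt{\frac{2v_\eta\log(2/\alpha)}n}
+\frac{2b_\eta\log(2/\alpha)}{3n}.
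\]

\begin{corollary}
\label{cor:rl}
Let $\delta<1/2$. With the budget $s=0$,
$\alpha_\eta=\delta/((\eta+1)(\eta+2))$, \clope satisfies, with probability
at least $1-2\delta$,
\[
|\that-\ts|\le\min_{\eta}\Bigl\{\max_{\eta'\ge\eta}|\EE Y_{\eta'}-\ts|
+c_\eta(\alpha_\eta)+c_\eta(\delta)\Bigr\}.
\]
\end{corollary}

The corresponding bound of \citet{su2020} has the leading factor
$6(2+\gamma p_{\max})$ and pays $\log(H/\delta)$ at every $\eta$. Here each
term has constant one, and the logarithm involves $\eta$ in place of $H$.

\section{Discussion}
\label{sec:discussion}

Sequential clipping gives the optimal oracle inequality for estimators with
ordered biases, and it strictly improves on every selection rule. It is
sharp enough to yield an exact adaptive constant in a nonparametric problem.

Some questions remain. Theorem~\ref{thm:complete} leaves a factor of six in
the failure probability. Its converse uses the freedom to choose the joint
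law of the estimates, so knowledge of their correlations may allow better
bounds. Our results are also purely theoretical, and we have not compared
\clope with \slope in experiments.

\appendix
\section{Proofs}
\label{app:proofs}

\subsection{Proofs for Section~\ref{sec:general}}

We start with one lemma for upper bounds and one for lower bounds.

\begin{lemma}
\label{lem:clip}
Let $e_j:=|\that_j-\ts|$. For all data, all radii and every $i$, \clope
satisfies
\[
|\that-\ts|\le\max\Bigl\{e_i+\tau_i,\ \max_{j<i}\,(e_j-\tau_j)\Bigr\}.
\]
\end{lemma}

\begin{proof}
We have $t_i\le\that_i+\tau_i$, and $t_j\le\max\{t_{j+1},\that_j-\tau_j\}$
for every $j$. By induction,
\[
t_1\le\max\Bigl\{\that_i+\tau_i,\ \max_{j<i}(\that_j-\tau_j)\Bigr\}.
\]
Subtracting $\ts$ bounds $t_1-\ts$. In the same way, $t_i\ge\that_i-\tau_i$
and $t_j\ge\min\{t_{j+1},\that_j+\tau_j\}$ bound $\ts-t_1$.
\end{proof}

Fix deterministic widths and $x\in\RR^M$. Call a pair $(\theta,\bias)$
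\emph{compatible} with $x$ if $\bias$ is nonnegative, monotone in the order
under consideration, and $|x_j-\theta|\le\bias(j)+\conf(j)$ for all $j$.

\begin{lemma}
\label{lem:two}
Let $\delta<1/3$. Suppose that a procedure has error at most $G(\bias)$ with
probability at least $1-\delta$ whenever Assumption~\ref{as:valid} holds and
$\bias$ is monotone. If $(\theta,\bias)$ and $(\theta',\bias')$ are
compatible with $x$, then some $t$ satisfies $|t-\theta|\le G(\bias)$ and
$|t-\theta'|\le G(\bias')$. For a selection rule, $t$ can be taken to be a
coordinate of $x$.
\end{lemma}

\begin{proof}
By compatibility there is $\mu\in\RR^M$ with $|\mu_j-\theta|\le\bias(j)$ and
$|\mu_j-x_j|\le\conf(j)$. Define $p$ by $(1-p)^n=1-\delta$. Let $\mathcal D$
be the law on $\RR\times\RR^M$ with mass $1-p$ at $(0,x)$ and mass $p$ at
$(\theta/p,\ x+(\mu-x)/p)$. Let the parameter be the mean of coordinate $0$,
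and let $\that_j$ be the sample mean of coordinate $j$. Then $\ts=\theta$
and $\bar\theta_j=\mu_j$.

With probability at least $1-\delta$ all samples equal $(0,x)$, so
Assumption~\ref{as:valid} holds. On this input, the output therefore
violates $|t-\theta|\le G(\bias)$ with probability at most
$\delta/(1-\delta)<1/2$. The same is true of $(\theta',\bias')$, with the
same input. So both inequalities hold together with positive probability.
\end{proof}

This proof works for every $n$, and also for procedures that see the raw
sample. For Theorems~\ref{thm:main} and~\ref{thm:select} we apply it with
the widths
\begin{equation}
\label{eq:widths}
\conf(j)=\epsilon^{(j-1)/(M-1)},\qquad\epsilon\in(0,1],
\end{equation}
which decrease from $1$ to $\epsilon$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
On the event in Assumption~\ref{as:valid}, $e_j\le\bias(j)+\conf(j)$ for all
$j$. Hence $e_i+\tau_i\le\bias(i)+2\conf(i)$, and
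$e_j-\tau_j\le\bias(j)\le\bias(i)$ for $j<i$. Lemma~\ref{lem:clip} gives the
upper bound.

For the converse, use Lemma~\ref{lem:two} with the widths
\eqref{eq:widths}. For $T>0$, the pairs with $\theta=\pm T$ and
$\bias\equiv T$ are compatible with $x=0$. So $T\le c_1T+c_2\epsilon$, and
$T\to\infty$ gives $c_1\ge1$. The pairs $(-1,(0,2,\ldots,2))$ and
$(1,(0,\ldots,0))$ are compatible with $x=(0,1,\ldots,1)$. So
$2\le c_2+c_2\epsilon$, and $\epsilon\to0$ gives $c_2\ge2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complete}(a)]
Write $d_i:=\conf(i;\delta)$. A maximum is at least an average and
$\alpha_i\le\delta$, so
$R_{\alpha,s}(i)\ge(\conf(i;\alpha_i)+d_i)/2\ge d_i$. Thus $\tau_i\ge0$.

Let $i$ minimize $\bias(i)+R_{\alpha,s}(i)$. This index is deterministic.
With probability at least $1-2\delta$, we have $\dev(i)\le d_i$ and
$\dev(j)\le\conf(j;\alpha_j)$ for all $j$. On this event,
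$e_i+\tau_i\le\bias(i)+R_{\alpha,s}(i)$. For $j<i$ with $\tau_j<\infty$, the
inequality $\tau_j\ge\conf(j;\alpha_j)-s$ gives
\[
e_j-\tau_j\le\bias(j)+s\le\bias(i)+R_{\alpha,s}(i).
\]
Indices with $\tau_j=\infty$ contribute nothing. Now apply
Lemma~\ref{lem:clip}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complete}(b)]
If the first $i$ estimators are unbiased, so are the first $k$ for each
$k\le i$. We may therefore replace $R(i)$ by $\min_{k\le i}R(k)$ and assume
that $R$ is nonincreasing. Fix $\epsilon>0$ and put
\[
s:=R(M),\qquad u_m:=R(m)+s+\epsilon,\qquad d_k:=\conf(k;\delta).
\]
For $k\le m$ define the cost of the block $\{k,\ldots,m\}$ by
\[
w(k,m):=\inf\{\alpha\in[0,1]:\conf(k;\alpha)+d_k<u_m\},\qquad
\inf\emptyset:=1 .
\]
Since $u_m$ is nonincreasing, $w(k,m)$ is nondecreasing in $m$. By
right-continuity,
\begin{equation}
\label{eq:cost}
w(k,m)<1\quad\Longrightarrow\quad\conf(k;w(k,m))+d_k\le u_m .
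\end{equation}

\medskip\noindent\textbf{Covering and packing.}
We use the classical duality for interval systems, in the following explicit
form. Let $F(0):=0$ and
\[
F(m):=\min_{1\le k\le m}\{F(k-1)+w(k,m)\},\qquad p_m:=F(m)-F(m-1).
\]
Thus $F(m)$ is the least total cost of a partition of $[m]$ into blocks.
Each $p_m$ is nonnegative. This is immediate if the minimum is attained at
$k=m$. If it is attained at $k<m$, then
$F(m)\ge F(k-1)+w(k,m-1)\ge F(m-1)$. Moreover,
\begin{equation}
\label{eq:pack}
p_k+\cdots+p_m=F(m)-F(k-1)\le w(k,m)\qquad(k\le m).
\end{equation}
In particular $\sum_mp_m=F(M)\le1$. We will show that $F(M)\le\delta$.

\medskip\noindent\textbf{Inputs that force a large output.}
Define vectors $\mu^{(m)},x^{(m)}\in\RR^M$ by
\[
\mu^{(m)}_k:=u_m\one\{k\le m\},\qquad x^{(m)}_k:=(u_m-d_k)_+\one\{k\le m\}.
\]
Consider the instance with $\ts=u_m$ in which the vector of estimates equals
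$x^{(m)}$, $2\mu^{(m)}-x^{(m)}$ and $\mu^{(m)}$ with probabilities
$\delta/2$, $\delta/2$ and $1-\delta$. Its mean is $\mu^{(m)}$, so the first
$m$ estimators are unbiased. We always have $\dev(k)\le d_k$, which verifies
Assumption~\ref{as:marg} for $\alpha\le\delta$. We also have
$\PP(\dev(k)>0)\le\delta$, which verifies it for $\alpha>\delta$.

On this instance, an output in $[-s,s]$ has error at least $u_m-s>R(m)$. So
on input $x^{(m)}$ the given procedure returns such an output with
probability at most $(\delta/3)/(\delta/2)=2/3$. Negating the instance gives
the same conclusion for the input $-x^{(m)}$.

\medskip\noindent\textbf{An unbiased instance that produces these inputs.}
Now let $\ts=0$. Let the vector of estimates equal each of $\pm x^{(m)}$
with probability $p_m/2$, for $m\in[M]$, and equal $0$ with the remaining
probability. All estimators are unbiased, and
\[
\PP\bigl(\dev(k)>\conf(k;\alpha)\bigr)
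=\sum_{j\ge k:\ u_j>\conf(k;\alpha)+d_k}p_j .
\]
The index set of this sum is empty or is a block $\{k,\ldots,m\}$. In the
second case $w(k,m)\le\alpha$ by definition, so the sum is at most $\alpha$
by \eqref{eq:pack}. Hence Assumption~\ref{as:marg} holds.

By hypothesis, the output lies outside $[-s,s]$ with probability at most
$\delta/3$. By the previous step, this probability is at least
$\sum_mp_m/3$. Therefore $F(M)\le\delta$.

\medskip\noindent\textbf{Extracting the budget.}
For every $\epsilon>0$ we have found a partition of $[M]$ into blocks of
total cost at most $\delta$. There are finitely many partitions, so one of
them works along a sequence $\epsilon\downarrow0$. For each of its blocks
$\{k,\ldots,m\}$, the cost $w(k,m)$ is nondecreasing along this sequence.
Let $\alpha_k$ be its limit, and let $\alpha_j=0$ if $j$ does not start a
block. Then $\sum_j\alpha_j\le\delta$.

By \eqref{eq:cost} and the monotonicity of $\conf(k;\cdot)$, we have
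$\conf(k;\alpha_k)+d_k\le R(m)+s+\epsilon$ along the sequence. Letting
$\epsilon\to0$ and using $s\le R(m)$ gives $R_{\alpha,s}(k)\le R(m)$. So for
every $i$ in the block and every monotone $\bias$,
\[
\bias(k)+R_{\alpha,s}(k)\le\bias(i)+R(m)\le\bias(i)+R(i).
\]
Every $i$ lies in some block, which proves the claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mse}]
Since $e_j\le\bias(j)+\dev(j)$, Lemma~\ref{lem:clip} gives
\[
|\that-\ts|\le\bias(i)+\tau_i
+\max\Bigl\{\dev(i),\ \max_{j<i}(\dev(j)-\tau_j)_+\Bigr\}.
\]
Apply Minkowski's inequality, and bound the square of the maximum by the sum
of the squares. This proves the first claim. Under the tail bound, for
$\tau\ge0$,
\[
\EE(\dev(j)-\tau)_+^2=\int_0^\infty2u\,\PP(\dev(j)>\tau+u)\,du
\le4\sigma_j^2e^{-\tau^2/(2\sigma_j^2)}.
\]
Taking $\tau=0$ gives $\Var(\that_i)\le4\sigma_i^2$. Taking $\tau=\tau_j$
bounds each term of the sum by $\sigma^2/M\le\sigma_i^2/M$.
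\end{proof}

The last two proofs share a construction. For a partial order $\preceq$,
which is the usual order in Theorem~\ref{thm:select}, define
\[
\lo(i):=\max_{j\preceq i}\{\that_j-\conf(j)\},\qquad
\up(i):=\min_{j\preceq i}\{\that_j+\conf(j)\}.
\]
For possibly data-dependent numbers $R(i)$, let
\[
W(R):=\{t:\ \up(i)-R(i)\le t\le\lo(i)+R(i)\text{ for all }i\}.
\]
On the event in Assumption~\ref{as:valid}, monotonicity of $\bias$ gives
\begin{equation}
\label{eq:loup}
\lo(i)\le\ts+\bias(i),\qquad\up(i)\ge\ts-\bias(i),
\end{equation}
and consequently
\begin{equation}
\label{eq:window}
|t-\ts|\le\min_i\{\bias(i)+R(i)\}\qquad\text{for every }t\in W(R).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:select}]
\textbf{Sufficiency.}
The conditions imply $c_1>1$, $c_2>2$ and $c_2(c_2-2)\ge1$. Put
\[
g_i:=\tfrac12(\lo(i)-\up(i))_+,\qquad R(i):=(c_1-1)g_i+c_2\conf(i).
\]
The rule selects the first estimate that lies in $W(R)$. By \eqref{eq:loup}
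we have $g_i\le\bias(i)$, so \eqref{eq:window} implies \eqref{eq:form}. It
remains to show that such an estimate exists, for all data.

Let $i$ minimize $\lo(i)+R(i)$, and let $k$ maximize $\up(k)-R(k)$. Since
$R\ge\conf$, we have $\that_i\le\lo(i)+R(i)$ and $\that_k\ge\up(k)-R(k)$.
If neither $\that_i$ nor $\that_k$ is in $W(R)$, then
\[
\that_i<\up(k)-R(k)\qquad\text{and}\qquad\that_k>\lo(i)+R(i).
\]
In particular $i\ne k$. Negating all estimates exchanges the roles of $i$
and $k$, so assume $i<k$. Then $\up(k)\le\that_i+\conf(i)$, and the first
inequality gives $R(k)<\conf(i)$. The second gives
\begin{align*}
\that_i+(c_2-1)\conf(i)\le\lo(i)+R(i)<\that_k
&\le\lo(k)+\conf(k)\\
&\le\up(k)+2g_k+\conf(k)\\
&\le\that_i+\conf(i)+2g_k+\conf(k).
\end{align*}
Together these yield $(c_2-2)R(k)<(c_2-2)\conf(i)<2g_k+\conf(k)$. This is a
contradiction, because
\[
(c_2-2)R(k)=(c_1-1)(c_2-2)g_k+c_2(c_2-2)\conf(k)\ge2g_k+\conf(k).
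\]

\medskip\noindent\textbf{Necessity.}
Use the widths \eqref{eq:widths}. For $g\ge0$, let $y:=1+\epsilon+2g$ and
$x:=(0,y,\ldots,y)$. The pairs
\[
\bigl(-1,\ (0,y+1,\ldots,y+1)\bigr)\qquad\text{and}\qquad
\bigl(1+g,\ (g,\ldots,g)\bigr)
\]
are compatible with $x$. For them, the right side of \eqref{eq:form} is at
most $c_2$ and $c_1g+c_2\epsilon$, respectively. The point $t$ of
Lemma~\ref{lem:two} is $y$ or $0$. Hence
\[
c_2\ge2+\epsilon+2g\qquad\text{or}\qquad(c_1-1)g+c_2\epsilon\ge1 .
\]
With $g=0$ and $\epsilon=\sqrt2-1$, either alternative gives
$c_2\ge1+\sqrt2$. With $g=(c_2-2)/2$ the first alternative is false, and
letting $\epsilon\to0$ in the second gives $(c_1-1)(c_2-2)\ge2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poset}]
Suppose that \eqref{eq:pair} holds. If $j\preceq i$ and $j\preceq k$, then
$\up(i)-\lo(k)\le2\conf(j)$. So $\up(i)-R(i)\le\lo(k)+R(k)$ for all $i,k$,
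and $W(R)$ is a nonempty bounded interval. Return its midpoint and apply
\eqref{eq:window}.

Conversely, fix $i$, $k$ and a finite $d\in[0,D(i,k)]$. Let
$x_j:=d(\one\{j\preceq k\}-\one\{j\preceq i\})$. The pair $\theta=-d$,
$\bias(j)=2d\,\one\{j\not\preceq i\}$ is compatible with $x$. Indeed,
$\bias$ is monotone and $|x_j+d|\le2d$ for all $j$. For $j\preceq i$, either
$x_j=-d$, or $j\preceq k$ and $|x_j+d|=d\le\conf(j)$. Likewise the pair
$\theta'=d$, $\bias'(j)=2d\,\one\{j\not\preceq k\}$ is compatible with $x$.
Lemma~\ref{lem:two} gives $2d\le R(i)+R(k)$, which proves \eqref{eq:pair}.

Since $\bias(i)=\bias'(k)=0$, this argument is unaffected by a constant in
front of $\bias$. So \eqref{eq:form} with $c_1=c_2=c$ requires
\eqref{eq:pair} for $R=c\,\conf$. It also requires $c\ge1$, by the example
with $\theta=\pm T$ in the proof of Theorem~\ref{thm:main}. By the first
paragraph, these two conditions are sufficient.
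\end{proof}

\subsection{Proofs for Section~\ref{sec:ccb}}

We use Bernstein's inequality in the following form. If $\Var(Y)\le v$ and
$|Y-\EE Y|\le b$, then with probability at least $1-\alpha$ the average of
$n$ independent copies of $Y$ is within
\begin{equation}
\label{eq:bern}
\sqrt{\frac{2v\log(2/\alpha)}n}+\frac{2b\log(2/\alpha)}{3n}
\end{equation}
of $\EE Y$.

Below, all limits as $n\to\infty$ are uniform over $\delta\in[1/n,1/2]$ and
$L\in\mathcal L_n$. Put $h^\star:=\psi(L)/L$. Since
$\log\log n\le\Lambda^2=O(\log n)$, the definitions give
\begin{equation}
\label{eq:asym}
\psi(L)\to0,\qquad h^\star\to0,\qquad nh^\star\to\infty,\qquad
\frac{\Lambda}{\sqrt{3nh^\star}}=\frac23\psi(L).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:ccb}(a)]
Let $M:=\lceil\log n\cdot\log\log n\rceil+1$,
$h_i:=\gamma_0e^{-(M-i)/\log\log n}$ and $\that_i:=\hat V_{h_i}$. The kernel
satisfies $\int K=1$, $\int|u|K=1/3$ and $\int K^2=2/3$. As
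$h_i\le\gamma_0$, its window lies inside $[0,1]$. So $\bias(i)=Lh_i/3$ is
valid and monotone.

Each term $h^{-1}K((a-\pit(x))/h)(r(a)-1/2)$ has absolute value at most
$1/(2h)$ and second moment at most $1/(6h)$. By \eqref{eq:bern},
Assumption~\ref{as:marg} holds with
\[
\conf(i;\alpha)=\sqrt{\frac{\log(2/\alpha)}{3nh_i}}
+\frac{2\log(2/\alpha)}{3nh_i}.
\]
Apply Theorem~\ref{thm:complete}(a) with $\delta/2$ in place of $\delta$,
$s=0$ and $\alpha_i=\delta/(2M)$. We have
$\sqrt{\log(4M/\delta)}+\sqrt{\log(4/\delta)}=(1+o(1))\Lambda$. So with
probability at least $1-\delta$,
\[
|\that-\ts|\le\min_i\Bigl\{\frac{Lh_i}3
+(1+o(1))\frac{\Lambda}{\sqrt{3nh_i}}
+O\Bigl(\frac{\Lambda^2}{nh_i}\Bigr)\Bigr\}.
\]
The grid spans $[\gamma_0/n,\gamma_0]$ and its ratio tends to one. By
\eqref{eq:asym}, it contains some $h_i=(1+o(1))h^\star$. For this $i$ the
three terms are $(1/3+o(1))\psi(L)$, $(2/3+o(1))\psi(L)$ and $O(\psi(L)^2)$.
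Their sum is $(1+o(1))\psi(L)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ccb}(b)]
Suppose instead that $\hat V$ has error at most $(1-\epsilon)\psi(L)$ with
probability at least $1-\delta$, for all $L\in\mathcal L_n$ and
$P\in\mathcal P(L)$. We use a single context, with target action $a_0$, and
Bernoulli rewards.

\medskip\noindent\textbf{Choosing a scale.}
Let $L_j:=n^{-1/2+\zeta}(4/\epsilon)^{3j}$, and let $N=\Theta(\log n)$ be
the largest $j$ with $L_j\in\mathcal L_n$. The numbers $\psi_j:=\psi(L_j)$
satisfy $\psi_j=(4/\epsilon)\psi_{j-1}$. For $j\in[N]$ let
$\beta_j:=(1-\epsilon/2)\psi_j$ and
\[
A_j:=\bigl\{|\hat V-\tfrac12-\beta_j|\le(1-\epsilon)\psi_j\bigr\}
\subseteq\bigl\{2\psi_{j-1}\le\hat V-\tfrac12<2\psi_j\bigr\}.
\]
These events are disjoint, and each implies $|\hat V-1/2|>\psi_0$. Let $Q_0$
be the law of the data when the mean reward is identically $1/2$. This
problem belongs to $\mathcal P(L_0)$, so $\sum_jQ_0(A_j)\le\delta$. Fix $j$
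with $Q_0(A_j)\le\delta/N$.

Let $g(a):=(\beta_j-L_j|a-a_0|)_+$. For $u\in[0,1]$, let $Q_u$ be the law of
the data when the mean reward is $1/2+ug$. Any internal randomness of
$\hat V$ is included in these laws. By \eqref{eq:asym}, for large $n$ we
have $\beta_j\le1/4$ and $g$ is supported in $[0,1]$. The problem with $u=1$
belongs to $\mathcal P(L_j)$ and has $\ts=1/2+\beta_j$.

Write $\lambda_1:=\sqrt{\log(\log(n)/\delta)}$ and
$\lambda_2:=\sqrt{\log(1/\delta)}$, so that $\Lambda=\lambda_1+\lambda_2$
and $\lambda_1\to\infty$. We have shown that
\begin{equation}
\label{eq:errors}
Q_0(A_j)\le\delta/N=O(e^{-\lambda_1^2}),\qquad
Q_1(A_j^c)\le\delta=e^{-\lambda_2^2}.
\end{equation}

\medskip\noindent\textbf{Change of measure.}
With $\omega:=(1-\epsilon/2)^{3/2}<1$, we have
\[
2n\int g^2=\frac{4n\beta_j^3}{3L_j}=\omega^2\Lambda^2 .
\]
For $u\ne v$ in $[0,1]$, put $y:=|u-v|\,\omega\Lambda$ and
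$Z:=\log(dQ_u/dQ_v)$.

Consider Bernoulli laws with means $p,q\in[1/2,1/2+\beta_j]$. By Taylor's
theorem, their Kullback--Leibler divergence equals $(p-q)^2/(2z(1-z))$ for
some $z$ between $p$ and $q$. It is therefore at most
$2(p-q)^2/(1-4\beta_j^2)$. Their log-likelihood ratio is at most $4|p-q|$ in
absolute value, because every outcome has probability at least $1/4$.
Averaging over the action and summing over the samples gives
\[
\EE_{Q_u}Z\le\frac{y^2}{1-4\beta_j^2},\qquad\Var_{Q_u}(Z)\le8y^2 .
\]
By Chebyshev's inequality, $Z\le y^2/(1-4\beta_j^2)+6y$ with
$Q_u$-probability at least $3/4$. Since $Q_v(E)=\EE_{Q_u}[e^{-Z}\one_E]$ for
every event $E$,
\begin{equation}
\label{eq:com}
Q_u(E)\ge\tfrac12\quad\Longrightarrow\quad
Q_v(E)\ge\tfrac14\exp\Bigl(-\frac{y^2}{1-4\beta_j^2}-6y\Bigr).
\end{equation}

\medskip\noindent\textbf{Contradiction.}
Let $\omega':=(1+\omega)/2$, and recall that $\beta_j\to0$. Suppose first
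that $\omega\Lambda\le\omega'\lambda_1$. Since $Q_1(A_j)\ge1/2$, we may
apply \eqref{eq:com} with $u=1$, $v=0$ and $E=A_j$. This gives
$Q_0(A_j)\ge\exp(-((\omega')^2+o(1))\lambda_1^2)$, which contradicts
\eqref{eq:errors} for large $n$.

Otherwise $\lambda_2>(\omega'/\omega-1)\lambda_1\to\infty$. Take
$u=\lambda_1/\Lambda$. If $Q_u(A_j)\ge1/2$, then \eqref{eq:com} with $v=0$
has $y=\omega\lambda_1$ and gives
$Q_0(A_j)\ge\exp(-(\omega^2+o(1))\lambda_1^2)$. If not, then \eqref{eq:com}
with $v=1$ and $E=A_j^c$ has $y=\omega\lambda_2$ and gives
$Q_1(A_j^c)\ge\exp(-(\omega^2+o(1))\lambda_2^2)$. Either conclusion
contradicts \eqref{eq:errors} for large $n$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:rl}}

\begin{proof}[Proof of Corollary~\ref{cor:rl}]
Index the estimators by $i=H-\eta+1$. By \eqref{eq:bern}, the functions
$c_\eta$ satisfy Assumption~\ref{as:marg}. The bias bound
$\max_{\eta'\ge\eta}|\EE Y_{\eta'}-\ts|$ is valid and nondecreasing in $i$.
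Since $\sum_{\eta\ge0}1/((\eta+1)(\eta+2))=1$, the $\alpha_\eta$ form a
budget with $s=0$. Theorem~\ref{thm:complete}(a) now gives the claim.
\end{proof}

\end{document}
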